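# THE COST OF NONSYNCHRONOUS TRADING FOR VOLATILITY MATRICES THAT ARE SPARSE IN A FOURIER OR WAVELET BASIS

Claude

*Autonomous unpublished manuscript*

Tao, Wang, and Chen (2013) estimate a sparse volatility matrix of $p$ assets from $n$ noisy, nonsynchronous prices per asset at a rate driven by $n^{-1/4}$. They suggest Fourier and wavelet transformations as a source of sparsity. We show that the fast rate need not survive the transformation. For the Fourier and Haar bases we find, up to constants, the minimax rate in the matrix $\ell_1$ norm under the least favorable observation times with gaps $O(1/n)$. We assume sub-Gaussian noise, bounded drifts and spot variances for both the assets and the basis portfolios, and a mild growth condition on the sparsity. With fixed sparsity and noise level, uniform consistency is possible if and only if $p\log p=o(n^2)$, whereas $\log p=o(n^{1/2})$ suffices for synchronous data. At $p=n$, the exponent $1/4$ arises even without noise.

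## 1. INTRODUCTION

Large volatility matrices are commonly estimated by thresholding a noise-robust realized covariance matrix. Wang and Zou (2010) obtained a rate driven by $n^{-1/6}$ for nonsynchronous data, and Tao, Wang, and Chen (2013), henceforth TWC, improved this to $n^{-1/4}$. For synchronous data with bounded coefficients and sub-Gaussian noise, Tao, Wang, and Zhou (2013) proved that $s(n^{-1/4}\sqrt{\log p})^{1-\delta}$ is the minimax rate, where $s$ and $\delta$ measure sparsity. Fan and Kim (2018) and Shin, Kim, and Fan (2023) treat heavy tails.

Volatility matrices are seldom sparse in the coordinates of individual assets. In their Remark 2, TWC therefore propose applying a known Fourier or wavelet transformation. For synchronous data one can simply transform the prices. For nonsynchronous data the transformed prices are never observed, since each is a portfolio of assets that trade at different times.

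Stale prices are known to distort portfolio returns (Lo and MacKinlay, 1990), but existing high-frequency theory suggests that the distortion should be harmless. Under noise and in fixed dimension, nonsynchronicity has no first-order effect (Zhang, 2011; Bibinger, Hautsch, Malec, and Reiß, 2014). Xia and Zheng (2018, Sec. 2.4) argue informally that it is negligible in high dimension too.

This paper shows that it is not negligible after a change of basis, and determines its worst-case cost. There are two effects. The martingale parts of the stale prices add up to a second microstructure noise, whose variance is governed by the Rademacher–Menshov inequality for orthogonal series. Their drift parts add up to a perturbation of size $\sqrt p/n$, which can conceal covariances even when volatility is constant. We prove a lower bound for each effect and construct an estimator that attains both, including the logarithmic factors. We know of no earlier minimax result for this problem.

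Section 2 gives the model and Section 3 the estimator. Section 4 states the upper and lower bounds. Section 5 constructs the least favorable price processes, and Section 6 contains the proofs.

## 2. THE MODEL SETUP

The log prices $X=(X_1,\dots,X_p)^T$ satisfy

$$dX(t)=\mu_t\,dt+\sigma_t^T\,dB_t,\qquad t\in[0,1].\tag{1}$$

Here $B$ is a $p$-dimensional Brownian motion for a filtration $(\mathcal F_t)$, and $\mu,\sigma$ are predictable. Put $\gamma(t)=\sigma_t^T\sigma_t$ and $\Gamma=\int_0^1\gamma(t)\,dt$. At known nonrandom times we observe

$$Y_i(t_{ik})=X_i(t_{ik})+\varepsilon_i(t_{ik}).\tag{2}$$

The noises are centered, mutually independent, and independent of $\mathcal F_1$.

Let $U$ be a known orthogonal matrix with rows $u_1^T,\dots,u_p^T$, called the basis portfolios. The target is

$$\Lambda=U\Gamma U^T.$$

Our main cases are the discrete Haar basis and the real discrete Fourier basis. For these, $p$ is a power of two and $u_1=p^{-1/2}(1,\dots,1)^T$.

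## 3. LARGE VOLATILITY MATRIX ESTIMATION

### 3.1. A Two-Window Realized Volatility Matrix

Let $I_r=((r-1)/n,r/n]$ for $r=1,\dots,n$. Let $\tau_{i,r}$ be the last observation time of asset $i$ in the cell $I_r$, and set $y_r=U(Y_i(\tau_{i,r}))_{i\le p}$.

For an integer $K\ge2$, let $g_k=\sqrt{2/K}\sin(\pi k/K)$ for $0\le k\le K$, and $g_k=0$ otherwise. Define

$$\bar y_j=\sum_{k=1}^{K-1}g_k(y_{j+k}-y_{j+k-1}),\qquad G_K=\sum_{j=1}^{n-K+1}\bar y_j\bar y_j^T.$$

With $\kappa_K=1-\cos(\pi/K)$, put

$$\hat\Lambda=\frac{\kappa_KG_{2K}-\kappa_{2K}G_K}{\kappa_K-\kappa_{2K}}.\tag{3}$$

The two weights are bounded, since $\kappa_K/\kappa_{2K}\ge3$.

The ingredients are standard: pre-averaging (Jacod, Li, Mykland, Podolskij, and Vetter, 2009), a sine window (Reiß, 2011), and cancellation between two scales (Zhang, Mykland, and Aït-Sahalia, 2005). Mykland, Zhang, and Chen (2019) use a related combination.

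### 3.2. Regularized Estimation under Transformed Sparsity

Fix $0\le\delta<1$ and let $S=\max_a\sum_b|\Lambda_{ab}|^\delta$, with $0^0=0$. We assume

$$\mathbb ES\le s,\qquad S\le\lambda\ \text{ a.s.},\qquad\text{where }10\le s\le\lambda\le p.\tag{4}$$

**Remark 1.** Assumption A1 below gives $|\Lambda_{ab}|\le1$, so $S\le p$ always. Thus $\lambda=p$ is the sparsity condition of TWC applied to $\Lambda$, with $s$ in place of their $C\pi(p)$. The choice $\lambda=s$ is the usual deterministic condition.

Following Bickel and Levina (2008), we set to zero the entries of $\hat\Lambda$ that are smaller in absolute value than a threshold $\varpi$. We clip the others to $[-1,1]$ and call the result $\tilde\Lambda$.

## 4. ASYMPTOTIC THEORY

For a matrix, $\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_2$ is the spectral norm. The Euclidean norm of a vector is $|\cdot|$. Under spectral loss, estimating $\Lambda$ is equivalent to estimating $\Gamma$.

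**Assumption A1.** For some $M\in[0,1]$, almost surely and for all $i,a,t$,

$$\gamma_{ii}(t)\le1,\qquad u_a^T\gamma(t)u_a\le1,\qquad|\mu_i(t)|\le M,\qquad|u_a^T\mu_t|\le M.$$

For some $\eta\ge0$, each noise variable satisfies $\mathbb Ee^{x\varepsilon}\le e^{\eta x^2/2}$ for all real $x$.

**Assumption A2.** Every asset is observed at least once in every cell $I_r$.

**Remark 2.** A1 implies the moment conditions of TWC at every order, in both coordinate systems. In particular, the lower bounds below do not come from portfolios with large variance or drift. A2 is their gap condition, after changing $n$ by a constant factor.

Write $\ell=\log(np)$ and define

$$\nu=\lambda\log^2\Big(1+\sqrt{\frac p{n\lambda}}\Big),\qquad\omega_1=\Big(\frac{(\eta+\nu)\ell^2}{n}\Big)^{1/4},\qquad\omega_2=\Big(\frac{M^2p\,\ell}{n^2}\Big)^{1/(4-\delta)},$$

$$\omega=\min\{1,\max(\omega_1,\omega_2)\}.$$

We will use the elementary bounds

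$$(\log2)^2\min(\lambda,p/n)\le\nu\le p/n,\qquad\omega\ge cn^{-1/2}.\tag{5}$$

**THEOREM 1.** *Let $U$ be any orthogonal matrix. Assume (1), (2), (4), A1, A2, and $\omega<1$, and take $K=1+\lceil n\omega^2/\ell\rceil$. There are absolute constants $C_0,n_0$ such that, for $n\ge n_0$, with probability at least $1-(np)^{-2}$,*

$$\sum_{b\in T}|\hat\Lambda_{ab}-\Lambda_{ab}|\le C_0\{|T|\omega+(S+1)\omega^{1-\delta}\}\tag{6}$$

*for all $a$ and all $T\subset\{1,\dots,p\}$.*

**THEOREM 2.** *Under the conditions of Theorem 1, the threshold $\varpi=4C_0\omega$ gives*

$$\mathbb E\|\tilde\Lambda-\Lambda\|_2\le\mathbb E\|\tilde\Lambda-\Lambda\|_1\le Cs\,\omega^{1-\delta},$$

*with $C$ absolute. If $\omega=1$, the zero estimator satisfies the same bound.*

For given observation times, let $\mathcal R_1$ and $\mathcal R_2$ be the minimax risks $\inf_{\check\Lambda}\sup\mathbb E\|\check\Lambda-\Lambda\|$ in the two norms. The supremum is over all models (1)–(2) that satisfy A1 and (4).

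**THEOREM 3.** *Let $U$ be the Haar or Fourier basis, and suppose that for some fixed $\epsilon>0$,*

$$s\,\omega^{-\delta}\le p\,(np)^{-\epsilon}.\tag{7}$$

*For $n\ge n_0(\epsilon)$ there are observation times, exactly one per asset in each cell, for which*

$$\mathcal R_1\ge c\,s\,\omega^{1-\delta}.$$

*If $\lambda=s$, then also $\mathcal R_2\ge c\,s^{1/2}\omega^{1-\delta/2}$. The constant $c>0$ depends only on $\epsilon$.*

Thus $s\omega^{1-\delta}$ is the minimax $\ell_1$ rate under the worst observation times allowed by A2. It is also the spectral rate when $\delta=0$ and $s=\lambda$ is bounded. Condition (7) holds for large $n$ if, for example, $p\ge n$ and $s\le p^{1/3}$.

The polynomial loss is not confined to these two bases or to exceptional observation times.

**THEOREM 4.** *Let $U$ be any orthogonal matrix with $u_1=p^{-1/2}(1,\dots,1)^T$, where $p\ge17$, and let $\eta>0$. Suppose asset $i$ is observed at the times $(r-1+\varphi_i)/n$, $r=1,\dots,n$. For all $(\varphi_1,\dots,\varphi_p)\in(0,1]^p$ outside a set of Lebesgue measure at most $1/p$,*

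$$\min(\mathcal R_1,\mathcal R_2)\ge c\min\{1,M^{1/2}p^{1/4}n^{-1/2}\},$$

*where $c>0$ depends only on $\eta$. The bound holds already for constant, nonrandom volatility matrices.*

**Remark 3.** If all assets are observed at the times $r/n$, the proof of Theorem 2 applies with $\nu$ replaced by $1/n$ and $\omega_2$ by $0$. For fixed $\eta>0$ the risk is then $O\{s(n^{-1/4}\sqrt\ell)^{1-\delta}\}$ in every basis. Any excess over this rate is due to nonsynchronicity.

**Remark 4.** Under (7), Theorems 2 and 3 have the following consequences for the Haar and Fourier bases.

- *Bounded drift.* Let $M=1$, $p\ge n$, and let $\eta$ and $s=\lambda$ be fixed. The minimax risk in either norm tends to zero if and only if $p\log p=o(n^2)$. For $\delta=0$ it is already of order $n^{-1/6}$, up to logarithms, at $p\asymp n^{4/3}$.
- *No drift.* Let $M=\delta=0$, $\lambda=s$, $ns\le p^{1-\epsilon}$, and let $\eta>0$ be fixed. While $\omega<1$, the $\ell_1$ rate is $s^{5/4}n^{-1/4}\log p$. Synchronous data allow $sn^{-1/4}\sqrt{\log p}$.
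- *No noise.* If $\eta=0$ and $p\le n$, then $\omega\asymp p^{1/4}n^{-1/2}\sqrt\ell$. At $p=n$, exact prices give the same rate as noisy ones.
- *The sparsity condition of TWC.* If $\lambda=p$, then $\omega\asymp\min\{1,(\eta/n+p/n^2)^{1/4}\sqrt\ell\}$, with or without drift.

**Remark 5.** These results limit the extension proposed by TWC. They do not contradict their Theorem 2, which concerns $U=I$. The least favorable processes have coefficients that vary at the trading frequency and depend on the observation times, as their assumptions permit. We claim no lower bound for smooth coefficients, or for a price law fixed before random times are drawn. The tuning of $\tilde\Lambda$ uses $(\eta,M,\lambda,\delta)$, and the exact spectral rate for general $(s,\lambda,\delta)$ remains open.

## 5. LEAST FAVORABLE EXAMPLES

### 5.1. The Signal

Let $L\ge2$ be a power of two with $P=p/L\ge4$, and put $q=P/4$. Number the assets as $i=xL+y$, with $0\le x<P$ and $0\le y<L$. For $f\in\mathbb R^P$ and $v\in\mathbb R^L$, the vector $f\otimes v$ has entries $f(x)v(y)$.

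**LEMMA 1.** *For the Haar and Fourier bases there is $v\in\{-1,1\}^L$, with zero sum, such that the following hold.*

*(a) For $Q=I_P\otimes vv^T$, the matrix $UQU^T$ has zero first row, at most $2L$ nonzero entries per row, and diagonal entries at most $8$.*

*(b) There are orthonormal $f_1,\dots,f_q\in\mathbb R^P$ for which the vectors $c_j=U(f_j\otimes v)$ have disjoint supports of size at most $2L$, not containing the index $1$. Moreover $|c_j|^2=L$ and $\|c_j\|_\infty\le\sqrt8$.*

*(c) For each dyadic interval $\mathcal A\subset\{0,\dots,P-1\}$ there are $|\mathcal A|$ orthogonal vectors $\chi$, equal to $\pm1$ on $\mathcal A$ and zero elsewhere, with $\|U(\chi\otimes v)\|_\infty\le4$.*

Choose an integer $1\le m\le q$ and $\rho\in(0,1]$ with $m\rho^\delta\le1$. Take $m$ disjoint blocks of $q_0=\lfloor q/m\rfloor$ indices from $\{1,\dots,q\}$. Let $\theta\in\mathbb R^q$ equal $\rho$ at one unknown index in each block, and zero elsewhere. Thus $|\theta|^2=m\rho^2\le1$.

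With independent standard Brownian motions $W_0$ and $W=(W_1,\dots,W_q)^T$, define

$$Z_\theta(t)=u_1\{W_0(t)+\theta^TW(t)\}+\sum_{j=1}^q(f_j\otimes v)W_j(t).\tag{8}$$

Its spot variances are at most $8$ in both coordinate systems. Each example adds to $Z_\theta$ a process that hides $\theta$. The noises are $N(0,\eta)$ throughout.

### 5.2. Concealment by Drift

For $R>0$, let $\beta(x)=2x/(R^2-x^2)$ on $(-R,R)$. Given a standard Brownian motion $W'$, a number $a>0$, and a step function $\iota$ with values in $\{0,1\}$, consider

$$d\xi=\iota(t)\{a\,dW'-a^2\beta(\xi)\,dt\}.\tag{9}$$

Start $\xi$ independently from the density proportional to $(R^2-x^2)^2$. The scale density $(R^2-x^2)^{-2}$ is integrable at neither endpoint, so the strong solution stays in $(-R,R)$ (Karatzas and Shreve, 1991, Sec. 5.5). The initial density is the normalized speed density and is invariant. Hence

$$|\xi(t)|<R,\qquad\mathbb E\beta(\xi(t))^2=5/(2R^2).\tag{10}$$

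Suppose $M>0$. Put $R=M\sqrt p/(2n)$ and $t_k=k/(2n)$. Let $\iota$ be the indicator of the first halves of the intervals $(t_{k-1},t_k]$. In (9) take $aW'=-2\theta^TW$, so that $a=2|\theta|$.

By Lemma 1(c) there is $h\in\{-1,1\}^p$ with $\|Uh\|_\infty\le4$. Observe asset $i$ at those $t_k$, $1\le k\le2n$, for which $h_i=(-1)^k$. Two groups of assets thus trade alternately. Set

$$X=\frac{Z_\theta+N}{10},\qquad N(t)=\frac h{\sqrt p}\sum_{k=1}^{2n}(-1)^k\xi(t_k)\,(1-4n|t-t_k|)_+.\tag{11}$$

The drift moves the two groups in opposite directions. Yet whichever group is observed at $t_k$ has $N_i(t_k)=p^{-1/2}\xi(t_k)$, so the data show an apparent movement along $u_1$.

### 5.3. Concealment by Volatility

This example adapts the Hilbert-matrix form of Menshov's orthogonal system with large partial sums (see Kashin and Saakyan, 1989). Let $d$ be the largest power of two with $d^4\le\max(1,P/n)$. Put

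$$\alpha=d\sqrt{\min(1,n/P)},\qquad\zeta=\sum_{k=1}^d1/k,$$

so that $\alpha d\le1$. Let $\psi(k)=-1/k$ for $1\le|k|\le d$, and $\psi(k)=0$ otherwise. For $1\le k\le d$ and $1\le l\le6d$, define

$$\phi_k(l)=\psi(l-d-k)-\psi(l-4d-k).$$

Then

$$\sum_{l\le d+k}\phi_k(l)=\zeta,\qquad\sum_{l\le4d+k}\phi_k(l)=-\zeta,\qquad\sum_{l\le6d}\phi_k(l)=0.\tag{12}$$

Split $\{0,\dots,P-1\}$ into $d$ equal intervals $\mathcal A_k$. Let $h_{r,k}=\chi_{r,k}\otimes v$, where $\chi_{r,k}$, $r=1,\dots,n$, runs cyclically through the vectors of Lemma 1(c) for $\mathcal A_k$.

Divide the second half of each cell $I_r$ into $6d$ equal slots. Let $N$ start at zero, stay constant on the first halves of the cells, and satisfy

$$dN=\alpha\sum_{k=1}^d\phi_k(l)h_{r,k}\,dW_*\qquad\text{in slot }l\text{ of }I_r.$$

Here $W_*$ is another independent scalar Brownian motion. An asset $i=xL+y$ with $x\in\mathcal A_k$ is observed at the end of slot $d+k$ if $h_{r,k}(i)=1$, and at the end of slot $4d+k$ otherwise.

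We show in Section 6 that the integrated volatility matrix $\Gamma^N$ of $N$ satisfies $\Gamma^N\preceq6Q$. Let $N^*$ be an independent Brownian motion with covariance $6Q-\Gamma^N$. Writing $t^\circ$ for the time up to $t$ spent in first halves of cells, set

$$X(t)=\frac{Z_\theta(t^\circ)+N(t)+N^*(t)}{10}.\tag{13}$$

This is a Gaussian martingale driven by at most $q+P+2\le p$ Brownian motions.

## 6. PROOFS

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except for the dependence allowed in Theorems 3 and 4.

For $t\in I_r$, let $D_t=\operatorname{diag}(1\{\tau_{i,r}<t\})$. This matrix marks the assets whose recorded price for the cell is already stale. The next lemma is the Rademacher–Menshov argument, cut off by a trace bound.

**LEMMA 2.** *Under A1, A2, and (4), almost surely, for all $r$ and all unit vectors $w$,*

$$\int_{I_r}w^TD_t\gamma(t)D_tw\,dt\le C\nu.$$

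**Proof.** Put $\Gamma_r=\int_{I_r}\gamma\,dt$. Then $\operatorname{tr}\Gamma_r\le p/n$ and $\|\Gamma_r\|_2\le\|\Lambda\|_2\le\|\Lambda\|_1\le S\le\lambda$.

Order the assets with $w_i\ne0$ by $\tau_{i,r}$, and assign them consecutive intervals $J_i\subset[0,1)$ of lengths $w_i^2$. For an interval $A$, define a vector $w^A$ by $w_i^A=w_i|A\cap J_i|/|J_i|$, with $w_i^A=0$ if $w_i=0$. This vector is countably additive in $A$, and $|w^A|^2\le|A|$. By the Cauchy–Schwarz inequality,

$$(w^A)^T\Gamma_rw^A\le\Big(\sum_i|w_i^A|\,\Gamma_{r,ii}^{1/2}\Big)^2\le|A|\sum_i\Gamma_{r,ii}\frac{|A\cap J_i|}{|J_i|}.$$

Summing over the family $\mathcal D_k$ of dyadic intervals of length $2^{-k}$, the two bounds give

$$\sum_{A\in\mathcal D_k}(w^A)^T\Gamma_rw^A\le\min(\lambda,2^{-k}p/n).$$

Each $D_tw$ equals $w^{[0,x)}$ for some $x$. The interval $[0,x)$ is a disjoint union of at most one member of each $\mathcal D_k$. Therefore

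$$|\sigma_tD_tw|\le\sum_{k\ge0}\Big(\sum_{A\in\mathcal D_k}|\sigma_tw^A|^2\Big)^{1/2}.$$

By Minkowski's inequality, the $L^2(I_r)$ norm of the left side is at most $\sum_{k\ge0}\min(\lambda,2^{-k}p/n)^{1/2}$. This sum is at most $C\sqrt{p/n}$ if $p\le n\lambda$, and at most $C\sqrt\lambda\{1+\log(p/(n\lambda))\}$ otherwise. In both cases it is at most $C\sqrt\nu$. ∎

**Proof of Theorem 1.** Put $\bar\eta=\eta+\nu$. Since $\omega\ge\omega_1$, (5) gives $n\omega^2/\ell\ge\sqrt{n\bar\eta}\ge\log2$. Hence, for $n\ge n_0$,

$$K\asymp n\omega^2/\ell,\qquad K^2\ge n\bar\eta,\qquad4K\le n.\tag{14}$$

We analyze $G_K$. The same argument applies to $G_{2K}$.

*Decomposition.* Let $g_k'=g_{k+1}-g_k$. The sine window satisfies

$$\sum_kg_k^2=1,\qquad\sum_kg_kg_k'=-\kappa_K,\qquad\sum_k(g_k')^2=2\kappa_K\le10/K^2.\tag{15}$$

For $t\in I_r$, put $F_j(t)=g_{r-j}I+g'_{r-j}D_t$. Let $\varepsilon_r=(\varepsilon_i(\tau_{i,r}))_{i\le p}$. Then $\bar y_j=x_j+\bar\mu_j+\Delta_j$, where

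$$x_j=U\int_0^1F_j(t)\sigma_t^T\,dB_t-U\sum_rg'_{r-j}\varepsilon_r,$$

$$\bar\mu_j=\sum_rg_{r-j}\int_{I_r}U\mu_t\,dt,\qquad\Delta_j=\sum_rg'_{r-j}\int_{I_r}UD_t\mu_t\,dt.$$

Only the cells $j\le r\le j+K-1$ contribute.

*The compensator.* Define

$$V_r=\int_{I_r}U\gamma U^Tdt,\qquad V_r'=\int_{I_r}U(\gamma D_t+D_t\gamma)U^Tdt,$$

$$V_r''=\int_{I_r}UD_t\gamma D_tU^Tdt+U\operatorname{Cov}(\varepsilon_r)U^T.$$

By A1, Lemma 2, the Cauchy–Schwarz inequality, and (14),

$$|V_{r,ab}|\le1/n,\qquad|V'_{r,ab}|\le CK/n,\qquad\|V_r''\|_2\le CK^2/n.\tag{16}$$

Put

$$H_j=\sum_r\{g_{r-j}^2V_r+g_{r-j}g'_{r-j}V_r'+(g'_{r-j})^2V_r''\},\qquad H=\sum_jH_j.$$

The entries of $H_j$ are bounded by $C/n$. By (15), a cell with $K\le r\le n-K+1$ contributes exactly $V_r+\kappa_K(2V_r''-V_r')$ to $H$. There are at most $2K$ other cells. For each of them, both this expression and the actual contribution have entries bounded by $C/n$. Thus

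$$\max_{a,b}\Big|\Big(H-\Lambda-\kappa_K\sum_r(2V_r''-V_r')\Big)_{ab}\Big|\le CK/n\le C\omega.\tag{17}$$

Also $0\preceq H\preceq2\Lambda+4\kappa_K\sum_rV_r''$, so that

$$\|H\|_2\le C(S+1).\tag{18}$$

*Concentration.* Let $\mathcal G_r=\mathcal F_{r/n}\vee\sigma(\varepsilon_1,\dots,\varepsilon_r)$. The stochastic integral in $x_{ja}$ has quadratic variation at most $H_{j,aa}\le C/n$. Its noise term is sub-Gaussian with variance proxy $2\kappa_K\eta\le C/n$. So $\sqrt n\,x_{ja}$ is sub-Gaussian given $\mathcal G_{j-1}$, with an absolute constant.

The variable $A_j=n(x_{ja}x_{jb}-H_{j,ab})$ is therefore conditionally sub-exponential. It is $\mathcal G_{j+K-1}$-measurable, and it is conditionally centered by the Itô isometry. Hence

$$\mathbb E(e^{tA_j}\mid\mathcal G_{j-1})\le e^{Ct^2}\qquad\text{for }|t|\le c.$$

As in Fan, Li, and Yu (2012), split the indices $j$ into residue classes modulo $K$. Iterated conditioning within each class and Jensen's inequality across the classes give

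$$\mathbb E\exp\Big(\frac tK\sum_jA_j\Big)\le\exp(Ct^2n/K).$$

Take $t=\pm c\omega$ and recall that $n\omega^2/K\asymp\ell$. Markov's inequality and a union bound show that, with probability at least $1-(np)^{-2}$, both windows satisfy

$$\max_{a,b}\Big|\sum_jx_{ja}x_{jb}-H_{ab}\Big|\le C\omega.\tag{19}$$

We work on this event from now on.

*The drift.* Write $x^a=(x_{ja})_j$, and similarly $\bar\mu^a$ and $\Delta^a$. By (19), $|x^a|\le C$. Since $|\bar\mu_{ja}|\le\sqrt K/n$, we have $|\bar\mu^a|\le\sqrt{K/n}\le C\omega$. So $z^a=x^a+\bar\mu^a$ satisfies

$$|z^a|\le C,\qquad|\langle z^a,z^b\rangle-H_{ab}|\le C\omega.\tag{20}$$

Next, $|\mu_t|\le M\sqrt p$ and $\sum_k|g_k'|\le CK^{-1/2}$. Using (14) and $\omega\ge\omega_2$, we get

$$\sum_a|\Delta^a|^2=\sum_j|\Delta_j|^2\le\frac{CM^2p}{nK}\le\frac{CM^2p\,\ell}{n^2\omega^2}\le C\omega^{2-\delta}.$$

For any choice of signs, (18) and (20) give

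$$\Big|\sum_{b\in T}\pm z^b\Big|^2\le C\{|T|(S+1)+|T|^2\omega\}.$$

Two applications of the Cauchy–Schwarz inequality now yield

$$\sum_{b\in T}|\langle\Delta^a,z^b\rangle|\le C\omega^{1-\delta/2}\{\sqrt{|T|(S+1)}+|T|\sqrt\omega\},$$

$$\sum_{b\in T}|\langle z^a+\Delta^a,\Delta^b\rangle|\le C\omega^{1-\delta/2}\sqrt{|T|}.$$

Both right sides are at most $C\{|T|\omega+(S+1)\omega^{1-\delta}\}$, by the arithmetic–geometric mean inequality and $\omega\le1$. Since $G_{K,ab}=\langle z^a+\Delta^a,z^b+\Delta^b\rangle$, the same bound holds for $\sum_{b\in T}|G_{K,ab}-H_{ab}|$.

Finally apply (17). The matrix $\sum_r(2V_r''-V_r')$ does not depend on the window, so it cancels in (3). This proves (6). ∎

**Proof of Theorem 2.** Work on the event (6) and fix $a$. Put $e_b=|\hat\Lambda_{ab}-\Lambda_{ab}|$ and $T=\{b:e_b>\varpi/2\}$. Since $C_0|T|\omega\le\frac12\sum_{b\in T}e_b$, (6) gives

$$\sum_{b\in T}e_b\le2C_0(S+1)\omega^{1-\delta}.$$

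For $b\in T$, the error after thresholding is at most $e_b+\varpi\le3e_b$. For $b\notin T$, it is at most

$$\tfrac32\min(|\Lambda_{ab}|,\varpi)\le\tfrac32|\Lambda_{ab}|^\delta\varpi^{1-\delta}.$$

Clipping cannot increase an error. Hence $\|\tilde\Lambda-\Lambda\|_1\le C(S+1)\omega^{1-\delta}$ on the event. Off the event the loss is at most $2p$, which contributes at most $2n^{-2}\le C\omega$ to the risk.

Taking expectations proves the $\ell_1$ bound, and symmetry gives the spectral bound. If $\omega=1$, use $\mathbb E\|\Lambda\|_1\le\mathbb ES\le s$. ∎

**Proof of Lemma 1.** For every power of two $k$ there are $k$ orthogonal sign vectors of length $k$ whose generating polynomials are bounded by $\sqrt{2k}$ on the unit circle. This is the Golay–Rudin–Shapiro construction (Rudin, 1959; Byrnes, 1994).

To recall it, start with the pair $(1,1),(1,-1)$. Replace each pair $A,A'$ by the two pairs of concatenations $(A,A'),(A,-A')$ and $(A',A),(A',-A)$. Orthogonality is preserved. By the parallelogram law, the squared moduli of the two polynomials in a pair sum to $2k$. The case $k=1$ is trivial.

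Take one such vector of length $L/2$ and replace each entry $x$ by $(x,-x)$. This defines $v$. It has zero sum, and its polynomial is bounded by $2\sqrt L$. In particular, every $f\otimes v$ is orthogonal to $u_1$. For (c), use the sign vectors of length $|\mathcal A|$.

In the Haar basis, $f\otimes v$ has coefficient $\pm\sqrt2f(x)$ on each of the $L/2$ finest wavelets in block $x$, and no other nonzero coefficients. All claims follow, with coordinate vectors as the $f_j$.

In the Fourier basis, the transform of $f\otimes v$ factorizes. If $u_a$ has frequency $k$, then

$$|u_a^T(f\otimes v)|\le\sqrt{8/P}\,\Big|\sum_xf(x)e^{2\pi\mathrm ikx/P}\Big|\le\sqrt8\,|f|.$$

This proves (c) and the size bounds in (a) and (b).

For the supports, let $E_k$ be the span of the basis vectors with frequency congruent to $\pm k$ modulo $P$. It has dimension at most $2L$. It is an eigenspace of $\Pi+\Pi^{-1}$, where $\Pi$ is the cyclic shift by $L$. Since $Q$ commutes with $\Pi$, it preserves each $E_k$, which completes (a). For (b), take $f_j(x)=\sqrt{2/P}\cos(2\pi jx/P)$, so that $f_j\otimes v\in E_j$. ∎

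Let $\mathbb P_\theta$ denote the law of the data in either example, and let KL denote Kullback–Leibler divergence.

**LEMMA 3.** *Suppose that $q_0\ge16$ and that some law $\mathbb P_*$ satisfies $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_*)\le\frac m4\log q_0$ for all $\theta$. Then every estimator satisfies*

$$\max_\theta\mathbb E\|\check\Lambda-\Lambda\|_1\ge cLm\rho,\qquad\max_\theta\mathbb E\|\check\Lambda-\Lambda\|_2\ge c\sqrt{Lm}\,\rho.$$

**Proof.** Draw the active indices $J_1,\dots,J_m$ independently and uniformly from their blocks. Their mutual informations with the data satisfy

$$\sum_kI(J_k;Y)\le I(J_1,\dots,J_m;Y)\le\tfrac m4\log q_0.$$

By Fano's inequality, any guess of $J_k$ is wrong with probability at least $1-\{I(J_k;Y)+\log2\}/\log q_0$. The number $m'$ of wrong guesses therefore has mean at least $m/2$.

Off the diagonal, the first column of $\Lambda$ is $c_*\rho\sum_kc_{J_k}$, with $c_*=1/100$ in (11) and $c_*=1/200$ in (13). Restrict the first column of $\check\Lambda$ to the supports of the $c_j$ in block $k$, and guess $J_k$ by minimum distance in the relevant norm.

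We have $|c_j|^2=L$ and $\|c_j\|_1\ge|c_j|^2/\|c_j\|_\infty\ge L/3$. So a wrong guess forces an $\ell_1$ error of at least $c\rho L$ on those coordinates, or, respectively, a squared Euclidean error of at least $c\rho^2L$. The coordinate sets are disjoint. Summing over blocks and using $\sqrt{m'}\ge m'/\sqrt m$ proves both bounds. ∎

**Proof of Theorem 3.** Put

$$\lambda'=\max\{s,\min(\lambda,n,p/n)\}\in[s,\lambda].$$

Let $L$ be the largest power of two not exceeding $\lambda'/5$. Take $m=\lfloor\omega^{-\delta}\rfloor$ and $\rho=c_0\omega$, with $c_0\le1$ to be chosen. Then $m\rho^\delta\le1$ and $q/m\ge p\omega^\delta/\lambda'$.

If $\lambda'=s$, (7) gives $q/m\ge(np)^\epsilon$. Otherwise $p/\lambda'\ge\max(n,p/n)\ge(np)^{1/3}$. In that case (5) gives $\omega^\delta\ge c(p/\lambda')^{-1/2}$, so $q/m\ge c(np)^{1/6}$. In both cases, for large $n$,

$$q_0\ge16,\qquad\log q_0\ge c\ell.\tag{21}$$

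We use (11) if $\omega_2\ge\omega_1$, and (13) otherwise. In each case we verify A1 and find a law $\mathbb P_*$ with

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_*)\le Cc_0^2\,m\ell.\tag{22}$$

*Case 1: $\omega_2\ge\omega_1$.* The process $\xi$ is constant on $[t_k-1/(4n),t_k]$, so $N$ in (11) is adapted. Its tents have disjoint interiors. Its derivative is therefore bounded by $16nR/\sqrt p=8M$ in both coordinate systems, and A1 holds.

An asset observed at $t_k$ has

$$10X_i(t_k)=p^{-1/2}z(t_k)+\sum_j(f_j\otimes v)_iW_j(t_k),$$

where $z=W_0+\theta^TW+\xi$. By (9),

$$z(t)=\xi(0)+W_0(t)+\int_0^t(1-2\iota)\theta^TdW-4|\theta|^2\int_0^t\iota\,\beta(\xi)\,dt'.\tag{23}$$

Let $\mathbb P_*$ be the law of the data when the last term of (23) is deleted. Over each $(t_{k-1},t_k]$, the Gaussian vector $\int(1-2\iota)\,dW$ is uncorrelated with the increment of $W$, and hence independent of it. Its covariance is $I/(2n)$. So $\mathbb P_*$ depends on $\theta$ only through $|\theta|$, which is the same under all hypotheses.

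Given $W$ and $\xi(0)$, the deleted term is a fixed shift of the independent Brownian motion $W_0$. The Cameron–Martin formula, data processing, and (10) give

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_*)\le8|\theta|^4\int_0^1\iota\,\mathbb E\beta(\xi)^2dt=\frac{40m^2\rho^4n^2}{M^2p}\le40c_0^4m\,\frac{\omega^{4-\delta}n^2}{M^2p}.$$

Since $\omega\le\omega_2$, this proves (22).

*Case 2: $\omega_1>\omega_2$.* The two terms of $\phi_k$ are supported in $\{1,\dots,3d\}$ and $\{3d+1,\dots,6d\}$. The classical bound $|\sum_{k\le d}\sin(kx)/k|\le2$ and Parseval's identity therefore give

$$\sum_l\Big(\sum_ka_k\phi_k(l)\Big)^2\le32\sum_ka_k^2$$

for all real $a_k$. Each slot has length $1/(12dn)$. A full cycle of the $\chi_{r,k}$ contributes $P/d$ times the identity on $\mathcal A_k$ to $\sum_r\chi_{r,k}\chi_{r,k}^T$. Hence

$$\Gamma^N\preceq\frac{32\alpha^2}{12dn}\sum_{r,k}h_{r,k}h_{r,k}^T\preceq\frac{8\alpha^2P}{3d^2n}\Big\lceil\frac{nd}P\Big\rceil Q\preceq6Q.$$

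The last step uses $nd\le P$ when $P\ge n$, and $d=\alpha=1$ when $P<n$.

In either coordinate system, the spot variances of $N$ are at most $(4\alpha d)^2\le16$, and those of $N^*$ are at most $48$. Since $8+16+48<100$, A1 holds.

Decompose the $6d$ slot increments of $W_*$ in $I_r$ into their mean $\bar w_r$ and their deviations from it. The means are independent $N(0,1/(72d^2n))$ variables, independent of all the deviations. By (12) and the choice of observation times, every asset satisfies

$$N_i(\tau_{i,r})=\alpha\zeta\bar w_r+\text{a function of the deviations}.$$

The first term is common to all assets, and it does not carry over to later cells.

Split also $\varepsilon_r$ into its component along $u_1$ and the independent remainder. The data are then a function, not depending on $\theta$, of three objects: the path $W$; variables independent of $W$, $W_0$, and the $e_r$ below, whose law is free of $\theta$; and

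$$z_r=W_0\Big(\frac r{2n}\Big)+\theta^TW\Big(\frac r{2n}\Big)+e_r,\qquad e_r=\sqrt p\,\alpha\zeta\bar w_r+10u_1^T\varepsilon_r.$$

The $e_r$ are independent $N(0,\eta_*)$ variables, with

$$\eta_*=100\eta+\min(p/n,L)\zeta^2/72.$$

We claim that

$$\eta_*\ge c\{\eta+\min(\nu,n)\}.\tag{24}$$

If $\lambda'\ge\min(n,p/n)$, this follows from $L\ge\lambda'/10$ and $\nu\le p/n$. Otherwise $\lambda'=\lambda<p/n$, so $\min(p/n,L)\ge\lambda/10$. Moreover $(2d)^4>P/n\ge p/(n\lambda)$, which gives $\zeta\ge c\log(1+\sqrt{p/(n\lambda)})$. This proves (24). As $\omega=\min(1,\omega_1)$, it follows that $\omega^2\sqrt{n/\eta_*}\le C\ell$.

Let $\mathbb P_*$ be the law at $\theta=0$, and let $\Sigma=(\min(r,r')/(2n))_{r,r'\le n}$. The remaining calculation is the usual one for noisy Brownian motion (Gloter and Jacod, 2001). The eigenvalues of $\Sigma$ are

$$\Big\{8n\sin^2\frac{(2k-1)\pi}{4n+2}\Big\}^{-1}\le\frac{2n}{k^2},\qquad k=1,\dots,n.$$

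Conditioning on $W$ gives

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_*)\le\frac{|\theta|^2}2\operatorname{tr}\{\Sigma(\Sigma+\eta_*I)^{-1}\}\le\frac{m\rho^2}2\sum_{k\ge1}\frac1{1+\eta_*k^2/(2n)}\le Cm\rho^2\sqrt{\frac n{\eta_*}}.$$

This proves (22).

*Conclusion.* In both examples, Lemma 1 shows that the first row of $\Lambda$ has at most $2Lm$ nonzero off-diagonal entries, each bounded by $\rho$. Every other row has at most $4L+1$ nonzero entries. Since $m\rho^\delta\le1$, we obtain $S\le5L\le\lambda'$.

By (21) and (22), Lemma 3 applies for a small $c_0=c_0(\epsilon)$. It gives the lower bounds $c\lambda'\omega^{1-\delta}$ and $c\sqrt{\lambda'}\,\omega^{1-\delta/2}$ in the two norms. If $\lambda=s$, then $\lambda'=s$, condition (4) holds, and both claims follow.

In general, multiply $X$ by an independent, $\mathcal F_0$-measurable Bernoulli variable with mean $s/\lambda'$. The new process satisfies A1 and (4). The risk of any estimator under it is at least $s/\lambda'$ times its risk under the original process. Hence $\mathcal R_1\ge cs\omega^{1-\delta}$. ∎

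**Proof of Theorem 4.** We may assume $M>0$. By Hoeffding's inequality, outside a set of phases of measure at most $4p^{-7/2}\le1/p$, the vectors $U(\cos2\pi\varphi_i)_i$ and $U(\sin2\pi\varphi_i)_i$ have all entries bounded by $3\sqrt{\log p}$. Fix such phases and put

$$h_i(t)=\cos\{2\pi(nt-\varphi_i)\}.$$

Then $h_i=1$ at every observation time of asset $i$, while

$$\|Uh(t)\|_\infty\le6\sqrt{\log p},\qquad\|Uh'(t)\|_\infty\le12\pi n\sqrt{\log p}.$$

Use (8) with $u_2,\dots,u_p$ in place of the $f_j\otimes v$, and with $m=1$ and $q=q_0=p-1$. In (9) take $\iota\equiv1$, $aW'=-\theta^TW$, and $R=M\sqrt{p/\log p}/(5n)$. Extend $\xi$ by $\xi(0)$ to negative times, and set

$$\bar\xi(t)=n\int_{t-1/n}^t\xi(t')\,dt',\qquad X=\frac{Z_\theta+p^{-1/2}\bar\xi h}{10}.$$

Since $|\bar\xi|\le R$ and $|\bar\xi'|\le2nR$, the drift of $X$ is at most $5nR\sqrt{\log p/p}=M$ in both coordinate systems. The volatility is constant, A1 holds, and $S\le2$.

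At an observation time $t$ of asset $i$,

$$10Y_i(t)=p^{-1/2}\Big\{\xi(0)+W_0(t)-\rho^2\int_0^t\beta(\xi)\,dt'\Big\}+\sum_ju_{j+1,i}W_j(t)+10\varepsilon_i(t)+p^{-1/2}(\bar\xi-\xi)(t).$$

Deleting the integral and the last term gives a law $\mathbb P_*$ that is free of $\theta$. Given $W$ and $\xi(0)$, the deleted terms are fixed shifts of $W_0$ and of the $np$ Gaussian noises. By (9), (10), and Jensen's inequality,

$$\mathbb E(\bar\xi-\xi)^2(t)\le\frac{2\rho^2}n+\frac{5\rho^4}{R^2n^2}.$$

Consequently,

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_*)\le\frac{5\rho^4}{4R^2}+\frac n{200\eta}\Big(\frac{2\rho^2}n+\frac{5\rho^4}{R^2n^2}\Big)\le C\Big(\frac{\rho^4n^2\log p}{M^2p}+\rho^2\Big).$$

Take $\rho=c_0\min\{1,(M^2p/n^2)^{1/4}\}$, with $c_0=c_0(\eta)$ small enough that the right side is at most $\frac14\log(p-1)$. The proof of Lemma 3 applies with $L=1$ and with coordinate vectors as the $c_j$. It gives the lower bound $c\rho$ in both norms. ∎

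## REFERENCES

Bibinger, M., N. Hautsch, P. Malec, & M. Reiß (2014) Estimating the quadratic covariation matrix from noisy observations: Local method of moments and efficiency. *Annals of Statistics* 42, 1312–1346.

Bickel, P.J. & E. Levina (2008) Covariance regularization by thresholding. *Annals of Statistics* 36, 2577–2604.

Byrnes, J.S. (1994) Quadrature mirror filters, low crest factor arrays, functions achieving optimal uncertainty principle bounds, and complete orthonormal sequences: A unified approach. *Applied and Computational Harmonic Analysis* 1, 261–266.

Fan, J. & D. Kim (2018) Robust high-dimensional volatility matrix estimation for high-frequency factor model. *Journal of the American Statistical Association* 113, 1268–1283.

Fan, J., Y. Li, & K. Yu (2012) Vast volatility matrix estimation using high-frequency data for portfolio selection. *Journal of the American Statistical Association* 107, 412–428.

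Gloter, A. & J. Jacod (2001) Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics* 5, 225–242.

Jacod, J., Y. Li, P.A. Mykland, M. Podolskij, & M. Vetter (2009) Microstructure noise in the continuous case: The pre-averaging approach. *Stochastic Processes and their Applications* 119, 2249–2276.

Karatzas, I. & S.E. Shreve (1991) *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer.

Kashin, B.S. & A.A. Saakyan (1989) *Orthogonal Series*. American Mathematical Society.

Lo, A.W. & A.C. MacKinlay (1990) An econometric analysis of nonsynchronous trading. *Journal of Econometrics* 45, 181–211.

Mykland, P.A., L. Zhang, & D. Chen (2019) The algebra of two scales estimation, and the S-TSRV: High frequency estimation that is robust to sampling times. *Journal of Econometrics* 208, 101–119.

Reiß, M. (2011) Asymptotic equivalence for inference on the volatility from noisy observations. *Annals of Statistics* 39, 772–802.

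Rudin, W. (1959) Some theorems on Fourier coefficients. *Proceedings of the American Mathematical Society* 10, 855–859.

Shin, M., D. Kim, & J. Fan (2023) Adaptive robust large volatility matrix estimation based on high-frequency financial data. *Journal of Econometrics* 237, 105514.

Tao, M., Y. Wang, & X. Chen (2013) Fast convergence rates in estimating large volatility matrices using high-frequency financial data. *Econometric Theory* 29, 838–856.

Tao, M., Y. Wang, & H.H. Zhou (2013) Optimal sparse volatility matrix estimation for high-dimensional Itô processes with measurement errors. *Annals of Statistics* 41, 1816–1864.

Wang, Y. & J. Zou (2010) Vast volatility matrix estimation for high-frequency financial data. *Annals of Statistics* 38, 943–978.

Xia, N. & X. Zheng (2018) On the inference about the spectral distribution of high-dimensional covariance matrix based on high-frequency noisy observations. *Annals of Statistics* 46, 500–525.

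Zhang, L. (2011) Estimating covariation: Epps effect, microstructure noise. *Journal of Econometrics* 160, 33–47.

Zhang, L., P.A. Mykland, & Y. Aït-Sahalia (2005) A tale of two time scales: Determining integrated volatility with noisy high-frequency data. *Journal of the American Statistical Association* 100, 1394–1411.
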